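# Unimodality and Hardness of Maximum Likelihood with Separable Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to an absolute constant, how close a positive definite sample covariance matrix must be to the separable correlation model to guarantee that the normal likelihood has only one stationary point. For $r\times c$ responses with $r\ge c\ge2$, a relative spectral distance below $1/(20\sqrt r)$ suffices, however ill-conditioned the correlations are. Ekvall's block coordinate ascent algorithm then converges to the global maximizer from every starting value. When $r=c=2$, no condition on the distance is needed. In every other dimension, the set of global maximizers can be disconnected within distance $100/\sqrt r$, which rules out pathwise concavity. For fixed $c\ge2$ and $\eta>0$, the likelihood ratio statistic against an unrestricted covariance matrix is NP-hard to approximate within any constant factor, even within distance $r^{-1/2+\eta}$. The main tool for the lower bounds is an embedding of Cauchy regression in the separable correlation likelihood.

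**Keywords:** Cauchy regression, computational complexity, coordinate ascent, Kronecker product, multimodality, separability

## 1 Introduction

For matrix-valued responses, such as measurements at several locations in several seasons, it is often reasonable to let correlations factor over rows and columns while giving each entry its own variance. Ekvall (2018) develops likelihood inference for this model using a fast block coordinate ascent algorithm. The resulting estimates and tests presume that the algorithm finds a global maximum. This paper examines how far that can be guaranteed.

To fix notation, consider a multivariate normal regression with $n$ independent $r\times c$ responses and $p$ predictors. Transposing if necessary, take $r\ge c\ge2$. The separable correlation model $\mathcal M$ consists of the covariance matrices
$$
\Sigma=D(C_2\otimes C_1)D,
$$
where $D$ is positive diagonal and $C_1\in\mathbb R^{r\times r}$ and $C_2\in\mathbb R^{c\times c}$ are positive definite correlation matrices. Let $S$ be the residual covariance matrix with divisor $n$. It is assumed positive definite, as holds almost surely when $n\ge p+rc$. Up to a constant, the profile log-likelihood is $-n\Delta(\Sigma)/2$, where
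$$
\Delta(\Sigma)=\operatorname{tr}(\Sigma^{-1}S)-\log|\Sigma^{-1}S|-rc .
$$
With $\Delta^*=\min_{\mathcal M}\Delta$, the likelihood ratio statistic against an unrestricted covariance matrix is $n\Delta^*$.

Ekvall proves that the algorithm increases the likelihood unless it is at a stationary point, reports numerical evidence of global convergence, and asks whether the likelihood is concave along suitable paths. The question is motivated by separable covariance, $\Sigma=\Sigma_2\otimes\Sigma_1$. There the log-likelihood is geodesically concave (Wiesel, 2012), exact sample size thresholds are known (Derksen and Makam, 2021), and the maximum can be approximated in polynomial time by operator scaling (Garg et al., 2020; Améndola et al., 2021).

Multiple maxima are known in other normal models (Drton and Richardson, 2004; Améndola and Zwiernik, 2021), and Zwiernik et al. (2017) give a spectral region of concavity for linear covariance models. Closer to the present setting, Thanwerdas and Pennec (2022) show that the natural quotient geometry on correlation matrices has some positive curvature, so the usual uniqueness argument for means is unavailable. None of these results settles the shape of the separable correlation likelihood.

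The main contribution here is a threshold in the relative spectral distance
$$
\rho(S)=\inf_{\Sigma_0\in\mathcal M}\|\Sigma_0^{-1/2}S\Sigma_0^{-1/2}-I\| .
$$
Below a constant multiple of $r^{-1/2}$, Ekvall's guarantee improves to global convergence. Except when $r=c=2$, unimodality can fail at a larger multiple. At distance $r^{-1/2+\eta}$, no polynomial-time algorithm approximates $\Delta^*$ within any constant factor unless P = NP.

## 2 Shape of the likelihood

### 2.1 Convergence of the algorithm

One iteration of Ekvall's algorithm maximizes the likelihood over each diagonal entry of $D$ in turn, then over positive definite $C_1$, and then over positive definite $C_2$. It ends by rescaling to restore unit diagonals without changing $\Sigma$. Convergence below refers to the iterates when no stopping rule is applied. All proofs are in the Appendix.

**Theorem 2.1.** *Let $r\ge c\ge2$ and let $S$ be positive definite. Suppose that (i) $r=c=2$ or (ii) $\rho(S)<1/(20\sqrt r)$. Then the likelihood has exactly one stationary point. That point is the global maximizer, and the algorithm converges to it from every feasible starting value.*

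The theorem makes no assumption about the distribution of the data or the conditioning of $S$. Given a $\Sigma_0$ verifying (ii), the proof reduces maximum likelihood to minimizing a strictly convex function over an explicit convex set.

### 2.2 Multiple maxima

The next theorem shows that condition (i) extends to no other dimension and that the order in condition (ii) is optimal.

**Theorem 2.2.** *Let $r\ge c\ge2$ and $r\ge3$.*

*(i) There is a positive definite $S$ with $\rho(S)\le100/\sqrt r$ whose set of global maximizers is disconnected.*

*(ii) There is a positive definite $S$, with no claim on $\rho(S)$, whose set of global maximizers has at least $2^{\lfloor r/3\rfloor}$ connected components. Every matrix in some neighborhood of $S$ gives at least $2^{\lfloor r/3\rfloor}$ local maximizers, and for almost every such matrix only one of them is global.*

If the log-likelihood is concave, or merely quasiconcave, along a continuous path joining two global maximizers, then the whole path consists of global maximizers. Thus, for $r\ge3$, Ekvall's question has a negative answer even if the paths may depend on the data. Moreover, the Wishart density is positive on the positive definite cone. By part (ii), exponentially many non-global local maxima therefore have positive probability for every $n\ge p+rc$, also when the model is correct.

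### 2.3 Computing the likelihood ratio statistic

Local maxima do not by themselves exclude a better algorithm. The following theorem does, unless P = NP. Input matrices have rational entries written in binary, and $r$ is part of the input.

**Theorem 2.3.** *(i) Fix $c\ge2$, $\gamma>1$, and $\eta>0$. Approximating $\Delta^*$ within a factor $\gamma$ is NP-hard, even if the positive definite matrix $S$ is supplied with a separable covariance matrix $\Sigma_0$ satisfying*
$$
\|\Sigma_0^{-1/2}S\Sigma_0^{-1/2}-I\|\le r^{-1/2+\eta}.
$$

*(ii) There are absolute constants $\kappa$ and $\delta_0>0$ such that, for $c=2$ and $I\preceq S\preceq\kappa I$, approximating $\Delta^*$ with additive error $\delta_0r$ is NP-hard.*

Since $\Delta$ is easy to evaluate, finding a parameter that achieves either accuracy is also NP-hard. The matrices constructed for part (i) are very ill-conditioned. Part (ii) shows that ill-conditioning is not needed for hardness.

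### 2.4 Connection to Cauchy regression

For a subspace $V\subseteq\mathbb R^m$ and a response $y\in[-1,1]^m$, linear regression with standard Cauchy errors minimizes
$$
f(h)=\sum_{i=1}^m\log\{1+(y_i-h_i)^2\},\qquad h\in V .
$$
The Cauchy likelihood is a classical source of multiple maxima (Barnett, 1966). To embed it, let $r=3m+1$ and partition the rows into groups of sizes $1,m,m,m$. Let $\Pi$ be the orthogonal projection onto $V$ and write $[s]=\operatorname{diag}(s)$. For $0<\tau<1$, put $\Gamma=\tau^{-2}\Pi+I-\Pi$ and
$$
G=\begin{pmatrix}\tau^{-4}&0&0&0\\ \tau^{-4}\mathbf 1&\Gamma&0&0\\ \tau^{-4}\mathbf 1&0&I&0\\ \tau^{-4}\mathbf 1&\Gamma&I&\tau^3I/2\end{pmatrix},\qquad
N(s)=\begin{pmatrix}1&0&0&0\\0&I&0&0\\0&0&I&0\\0&0&2[s]&I\end{pmatrix}.
$$
Informally, $GG^{\mathsf T}$ is the covariance matrix of $m$ two-by-two tables that share one cell and have almost no interaction. Define
$$
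S=\operatorname{diag}(S_1,\dots,S_c),\qquad
S_k=\begin{cases}GG^{\mathsf T},&k\text{ odd},\\ GN(-y)N(-y)^{\mathsf T}G^{\mathsf T},&k\text{ even}.\end{cases}\tag{1}
$$
For $\Sigma_0=I_c\otimes GG^{\mathsf T}$,
$$
\|\Sigma_0^{-1/2}S\Sigma_0^{-1/2}-I\|=\|N(-y)N(-y)^{\mathsf T}-I\|\le2\|y\|_\infty+4\|y\|_\infty^2.\tag{2}
$$
For $\Sigma\in\mathcal M$, let $(w_0,w_1,w_2,w_3)$ be the partitioned vector of ratios of the standard deviations in the first column to those in the second. Set
$$
h(\Sigma)=\tau^{-3}\Pi(w_1/w_0-\mathbf 1)\in V.
$$

**Proposition 2.4.** *There is an absolute constant $A$ such that the following hold for the matrix (1) whenever $L\ge1$ and $0<\tau\le(me^L)^{-A}$. Write $\theta=\lfloor c/2\rfloor/c\in[1/3,1/2]$.*

*(i) If $h\in V$ and $f(h)\le L$, then some $\Sigma\in\mathcal M$ has $h(\Sigma)=h$ and $\Delta(\Sigma)/c\le f(h)+\sqrt\tau$.*

*(ii) If $\Sigma\in\mathcal M$ has $\Delta(\Sigma)/c\le L$, and either $c=2$ or $\Sigma$ minimizes $\Delta$, then $\Delta(\Sigma)/c\ge2\theta f\{h(\Sigma)\}-\sqrt\tau$.*

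For $c=2$ the bounds match, so the Cauchy likelihood is a limit of profile likelihoods for separable correlation. This also explains the order $r^{-1/2}$. The bound (2) involves only the largest response, but $m$ responses of size $m^{-1/2}$ can together outweigh one observation with high leverage.

### 2.5 Regularized estimation

Subtracting Ekvall's penalty $\lambda\operatorname{tr}(\Sigma^{-1})/2$ from the log-likelihood is equivalent to replacing $S$ by $S+(\lambda/n)I$. Taking $\Sigma_0$ proportional to $I$ in Theorem 2.1 shows that $\lambda\ge10\sqrt r\,n\|S\|$ ensures a unique stationary point.

On the other hand, subtracting $I/2$ from the matrices in Theorem 2.3(ii) and setting $\lambda=n/2$ shows that the penalized problem is NP-hard on instances with $\lambda\ge n\|S\|/(2\kappa)$. The gap between these two penalty levels is not resolved here.

## 3 Example

Uniqueness already fails for a small explicit matrix. Let $r=3$, $c=2$, and $S=\operatorname{diag}(S_+,S_-)$, where
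$$
S_\pm=\begin{pmatrix}10&7&\pm3\\7&5&\pm2\\ \pm3&\pm2&1.005\end{pmatrix},\qquad |S_\pm|=0.005 .
$$
Started from identity matrices, the algorithm moves in one iteration to $I_2\otimes\bar S$, where $\bar S=(S_++S_-)/2$. It stays there because $\bar S^{-1}S_\pm$ has unit diagonal. At this point $\Delta=2\log201$.

By Lemma A.1, $\Delta^*$ is the minimum over positive diagonal $W$ of
$$
2\log\frac{|S_++WS_-W|}{8\times0.005\,|W|}.
$$
At $W=\operatorname{diag}(1,2,1)/4$, the fraction is $943.54/5.12<185$. The algorithm thus misses the maximum log-likelihood by more than $0.08n$. Changing the sign of the third variable shows that $W$ and $W^{-1}$ give the same value. Since $W=I$ is not optimal, there are at least two maximum likelihood estimates.

## 4 Final remarks

The lower bounds concern the worst case. They do not say that multiple maxima are likely for data drawn from the model, and so they are compatible with Ekvall's simulations. They do show that no sample size, and no dimension-free bound on relative spectral misspecification, can guarantee unimodality.

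Theorem 2.1 does not bound the number of iterations, and the constants $1/20$ and $100$ have not been optimized. It would also be of interest to know whether the constant factor in Theorem 2.3(i) can be replaced by a power of $r$.

## Appendix A Proofs

The model $\mathcal M$ is closed in the positive definite cone, and $(D,C_1,C_2)$ is a smooth function of $\Sigma$. Sublevel sets of $\Delta$ are therefore compact, uniformly for $S$ in compact subsets of the cone. Also, $\Sigma\in\mathcal M$ if and only if
$$
\Sigma^{-1}=W(P_2\otimes P_1)W\tag{3}
$$
for a positive diagonal $W$ and positive definite $P_1,P_2$. By the chain rule, a stationary point is stationary in $(W,P_1,P_2)$ for every such representation. Below, "minimizer" means global minimizer.

### Proof of Theorem 2.1

*Case (i).* Let $J(a,b)$ be the symmetric matrix of the quadratic form $2ay_{11}y_{22}-2by_{21}y_{12}$. Then $J=J(1,1)$ equals $\Omega\otimes\Omega$ for $\Omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and $J^2=I$.

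Write $K=\Sigma^{-1}=U^{\mathsf T}U$ with $U=(P_2\otimes P_1)^{1/2}W$. Since $B^{\mathsf T}\Omega B=|B|\Omega$ for every $2\times2$ matrix $B$, there are $a,b>0$ with $U^{\mathsf T}JU=J(a,b)$. Hence
$$
|K|=a^2b^2,\qquad K\pm J(a,b)\succeq0 .
$$

Suppose $\Sigma$ is stationary, and put $T=USU^{\mathsf T}$. Stationarity in $P_1$ and $P_2$ says that $T-I$ is orthogonal to $I\otimes B$ and $B\otimes I$ for all symmetric $B$. Thus $T-I$ is a linear combination of $J$ and matrices $B\otimes B'$ with $B,B'$ symmetric and traceless. Such $B$ and $B'$ anticommute with $\Omega$, so $T$ commutes with $J$. Consequently $Z=U^{-1}JTU^{-\mathsf T}$ is symmetric and satisfies
$$
S\pm Z\succeq0,\qquad J(a,b)Z=KS .
$$
Stationarity in $W$ says that $KS$ has unit diagonal.

Take any $\Sigma'\in\mathcal M$, with corresponding $K'$ and $J'=J(a',b')$. The preceding facts give $\operatorname{tr}(J'Z)=2a'/a+2b'/b$. Moreover,
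$$
2(K'S-J'Z)=(K'-J')(S+Z)+(K'+J')(S-Z),
$$
and all four factors on the right are positive semidefinite. Taking traces,
$$
\Delta(\Sigma')-\Delta(\Sigma)\ge2\Big(\frac{a'}a-1-\log\frac{a'}a\Big)+2\Big(\frac{b'}b-1-\log\frac{b'}b\Big)\ge0 .
$$
Equality throughout forces $J'=J(a,b)$ and forces both products to vanish. Then $K'S=KS$, so $\Sigma'=\Sigma$. Every stationary point is therefore the unique minimizer.

*Case (ii).* The argument confines all stationary points to a set on which the objective is strictly convex. After rescaling the variables, assume $\Sigma_0=GG^{\mathsf T}$ with $G=G_2\otimes G_1$ and
$$
T=G^{-1}SG^{-\mathsf T}=I+E,\qquad \epsilon=\|E\|\le1/(20\sqrt r).
$$
Let $\mathcal A_i$ be the space of matrices $G_i^{-1}\Lambda G_i$ with $\Lambda$ diagonal. Define $\mathcal A$ likewise using $G$. It is spanned by Kronecker products of elements of $\mathcal A_2$ and $\mathcal A_1$. In (3), put
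$$
R_i=G_i^{\mathsf T}P_iG_i,\qquad R=R_2\otimes R_1,\qquad U=G^{-1}WG=I+H .
$$
Up to a constant, $\Delta$ equals $F=\operatorname{tr}(U^{\mathsf T}RUT)-2\log|U|-\log|R|$.

The representation can be chosen so that
$$
\operatorname{tr}(R_iZ)=\operatorname{tr}Z\qquad(Z\in\mathcal A_i,\ i=1,2).\tag{4}
$$
This is a symmetric diagonal scaling, as in Marshall and Olkin (1968). The coercive function $\operatorname{tr}(\Lambda P_i\Lambda G_iG_i^{\mathsf T})-2\log|\Lambda|$ has a minimizer $\Lambda_i$ among positive diagonal matrices. Replace $P_i$ by $\Lambda_iP_i\Lambda_i$ and adjust $W$ to preserve $\Sigma$. The first-order condition is then (4). It implies $\operatorname{tr}R_1=r$, $\operatorname{tr}R_2=c$, and $\operatorname{tr}(RH)=\operatorname{tr}H$.

Consider a stationary point satisfying (4), and let $w_j$ be the diagonal entries of $W$. Differentiating in $U$ in the direction $H$ gives
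$$
\operatorname{tr}(H^{\mathsf T}RHT)+\operatorname{tr}(RHE)+\sum_j\frac{(w_j-1)^2}{w_j}=0 .
$$
By the Cauchy–Schwarz inequality, $(1-\epsilon)\|R^{1/2}H\|_F^2\le\epsilon\sqrt{rc}\,\|R^{1/2}H\|_F$. Hence $\|R^{1/2}H\|_F\le\sqrt c/19$.

Let $u$ be a unit eigenvector of $R_1$ with eigenvalue $\lambda$. Differentiating in $R_1$ in the direction $\lambda uu^{\mathsf T}$ gives
$$
\|(I\otimes u^{\mathsf T})R^{1/2}(I+H)T^{1/2}\|_F^2=c .
$$
Since $\|(I\otimes u^{\mathsf T})R^{1/2}\|_F^2=c\lambda$, the triangle inequality yields
$$
1.05^{-1/2}-1/19\le\sqrt\lambda\le0.95^{-1/2}+1/19 .
$$
The same bounds hold for $R_2$ because $r\ge c$. Thus every stationary point has a representation satisfying (4) and
$$
\tfrac56I\preceq R_i\preceq\tfrac65I,\qquad \|H\|_F\le\sqrt c/15,\qquad w_j>0 .\tag{5}
$$

Conditions (4) and (5) define a convex set of triples $(R_1,R_2,H)$ with $H\in\mathcal A$. On this set,
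$$
F=rc-\log|R|+\operatorname{tr}(RE)+2\operatorname{tr}(RHE)+\operatorname{tr}(H^{\mathsf T}RHT)+2\sum_j(w_j-1-\log w_j).
$$
The last sum is convex in $H$. Along a line in the set with direction $(\dot R_1,\dot R_2,\dot H)\ne0$, put $a^2=c\|\dot R_1\|_F^2+r\|\dot R_2\|_F^2$ and $b=\|\dot H\|_F$. From $\dot R=\dot R_2\otimes R_1+R_2\otimes\dot R_1$ and $\ddot R=2\dot R_2\otimes\dot R_1$,
$$
\|\dot R\|_F\le1.7a,\qquad\|\dot R\|\le1.7a/\sqrt c,\qquad\|\ddot R\|_F\le a^2/\sqrt{rc}.
$$
Using these bounds, (5), and $\epsilon\le0.05$,
$$
\begin{aligned}
(-\log|R|)''&=(-c\log|R_1|-r\log|R_2|)''\ge0.69a^2,\\
\operatorname{tr}(RE)''&=\operatorname{tr}(\ddot RE)\ge-0.05a^2,\\
2\operatorname{tr}(RHE)''&=2\operatorname{tr}(\ddot RHE)+4\operatorname{tr}(\dot R\dot HE)\ge-0.01a^2-0.34ab,\\
\operatorname{tr}(H^{\mathsf T}RHT)''&=\operatorname{tr}(H^{\mathsf T}\ddot RHT)+4\operatorname{tr}(H^{\mathsf T}\dot R\dot HT)+2\operatorname{tr}(\dot H^{\mathsf T}R\dot HT)\\
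&\ge-0.01a^2-0.48ab+1.3b^2 .
\end{aligned}
$$
So $F''\ge0.62a^2-0.82ab+1.3b^2>0$, and there is at most one stationary point. A minimizer exists and is stationary.

*Convergence.* Because $S$ is positive definite, every block update is unique and continuous in the current iterate. One iteration is thus a continuous map that strictly decreases $\Delta$ at every nonstationary point. The values of $\Delta$ along the iterates converge, so by continuity every limit point is stationary. The iterates lie in a compact set and hence converge to the unique stationary point. ∎

### Block-diagonal sample covariance matrices

From now on, make (3) unique by writing $W=\operatorname{diag}(W_1,\dots,W_c)$ and requiring that $W_1=I$ and that $P_2$ have unit diagonal. For invertible matrices, define
$$
\Psi(g_1,\dots,g_c)=\log\Big|\frac1c\sum_kg_kg_k^{\mathsf T}\Big|-\frac1c\sum_k\log|g_kg_k^{\mathsf T}|,\qquad
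\Phi(g)=\Psi(I,g)=\sum_i\log\frac{\sigma_i+\sigma_i^{-1}}2,
$$
where the $\sigma_i$ are the singular values of $g$. Thus $\Phi(g)$ is the S-divergence between $I$ and $gg^{\mathsf T}$ (Sra, 2016).

**Lemma A.1.** *Let $S=\operatorname{diag}(S_1,\dots,S_c)$ with $S_k=GN_kN_k^{\mathsf T}G^{\mathsf T}$ for invertible $G$ and $N_k$. Put $g_k=G^{-1}W_kGN_k$.*

*(i) For fixed $W$, the minimum of $\Delta$ is $c\Psi(g_1,\dots,g_c)$. It is attained only at $P_2=I$ and $P_1^{-1}=c^{-1}\sum_kW_kS_kW_k$.*

*(ii) At a minimizer of $\Delta$, $S_k=S_l$ implies $W_k=W_l$.*

*(iii) For any collection of disjoint pairs $(k,l)$, $c\Psi\ge2\sum_{(k,l)}\Phi(g_k^{-1}g_l)$.*

*(iv) If $\Phi(g)\le L$, then $\|g\|,\|g^{-1}\|\le2e^L$. If $g$ is block lower triangular with last diagonal block $g'$, then $\Phi(g)\ge\Phi(g')$.*

*Proof.* Here
$$
\Delta=\sum_k\{\operatorname{tr}(P_1W_kS_kW_k)-\log|P_1W_kS_kW_k|-r\}-r\log|P_2| .
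$$
Hadamard's inequality and minimization over $P_1$ give (i). At a minimizer, each $W_k$, including $W_1$, minimizes the $k$th summand over positive diagonal matrices. That summand is strictly convex in $W_k$, which gives (ii).

Part (iii) follows from concavity of the log-determinant and the invariance of $\Psi$ under a common left multiplication. The first claim in (iv) holds because every summand of $\Phi$ is nonnegative. For the second, let $g=\left(\begin{smallmatrix}a&0\\b&g'\end{smallmatrix}\right)$. The Schur complement of the first block of $I+gg^{\mathsf T}$ is $I+g'g'^{\mathsf T}+b(I+a^{\mathsf T}a)^{-1}b^{\mathsf T}$. Hence $\Phi(g)\ge\Phi(a)+\Phi(g')$. ∎

If all $S_k$ are themselves block diagonal with a common partition, then $\Psi$ is a sum over the blocks. The set of minimizing $W$ is then the Cartesian product of the corresponding sets for the blocks.

### Proof of Proposition 2.4

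In this proof, $O(\tau^j)$ denotes a quantity of norm at most $(me^L)^{A_0}\tau^j$ for an absolute constant $A_0$. For $A$ large enough, each $O(\tau)$ term below has norm at most $\sqrt\tau$. For $\Lambda=\operatorname{diag}(w_0,w_1,w_2,w_3)$, multiplication by $G$ verifies that
$$
G^{-1}\Lambda G=\begin{pmatrix}
w_0&0&0&0\\
\tau^{-4}\Gamma^{-1}(w_1-w_0\mathbf 1)&\Gamma^{-1}[w_1]\Gamma&0&0\\
\tau^{-4}(w_2-w_0\mathbf 1)&0&[w_2]&0\\
2\tau^{-7}(w_3-w_2-w_1+w_0\mathbf 1)&2\tau^{-3}[w_3-w_1]\Gamma&2\tau^{-3}[w_3-w_2]&[w_3]
\end{pmatrix}.\tag{6}
$$

*Part (i).* Since $f(h)\le L$, $h=O(1)$. Take $W_k=I$ for odd $k$ and $W_k=\Lambda$ for even $k$, with
$$
w_0=1,\qquad w_2=\mathbf 1,\qquad w_1=w_3=\mathbf 1+\tau^3h.
$$
These entries are positive. Choose $P_1,P_2$ as in Lemma A.1(i), so that $h(\Sigma)=h$. Because $\Gamma^{-1}h=\tau^2h$, $\|\Gamma^{-1}\|\le1$, and $\|\Gamma\|\le\tau^{-2}$, the matrix (6) is $N(h)+O(\tau)$. Therefore $g_2=N(h-y)+O(\tau)$.

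Now $\Psi$ is the sum of $\log(1-\theta+\theta\sigma^2)-2\theta\log\sigma$ over the singular values of $g_2$. This function has derivative at most $2/\sigma$ in absolute value, and $N(h-y)^{-1}=O(1)$. By Weyl's inequality for singular values, replacing $g_2$ by $N(h-y)$ changes $\Psi$ by $O(\tau)$. Thus
$$
\Delta(\Sigma)/c=\sum_i\log\{1+4\theta(1-\theta)(h_i-y_i)^2\}+O(\tau)\le f(h)+O(\tau).
$$

*Part (ii).* Parts (i)–(iii) of Lemma A.1, with the pairs $(1,2),(3,4),\dots$, give $\Delta(\Sigma)/c\ge2\theta\Phi(g_2)$. Hence $\Phi(g_2)\le3L/2$, and $g_2$ and its inverse are $O(1)$.

Apply (6) with $\Lambda=W_2$. Its diagonal is proportional to the vector of ratios that defines $h=h(\Sigma)$, and $h$ is unaffected by the constant of proportionality. Since $w_0$ is an eigenvalue of $g_2$, both $w_0$ and $1/w_0$ are $O(1)$. The first column of $g_2$ equals that of (6), so
$$
w_1-w_0\mathbf 1=w_0\tau^3h+O(\tau^4)=O(\tau^2),\qquad w_2-w_0\mathbf 1=O(\tau^4),
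$$
$$
w_3-w_2=w_1-w_0\mathbf 1+O(\tau^7).
$$
The last $2m\times2m$ diagonal block of $g_2$ is therefore
$$
g'=\begin{pmatrix}[w_2]&0\\2\tau^{-3}[w_3-w_2]-2[w_3][y]&[w_3]\end{pmatrix}
=w_0\begin{pmatrix}I&0\\2[h-y]&I\end{pmatrix}+O(\tau).
$$
Its inverse is $O(1)$. Lemma A.1(iv) and the same perturbation bound give
$$
\Phi(g_2)\ge\Phi(g')=\sum_i\log\Big\{\frac{(w_0+w_0^{-1})^2}4+(h_i-y_i)^2\Big\}+O(\tau)\ge f(h)-\sqrt\tau .\qquad∎
$$

### Proof of Theorem 2.2

Two lemmas are needed. The first produces exact ties.

**Lemma A.2.** *Let $S(t)$ be a continuous family of positive definite matrices indexed by a compact interval. Let $\mathcal Z$ be the set of pairs $(t,\Sigma)$ such that $\Sigma$ is a minimizer for $S(t)$. If a continuous function $\chi$ on $\mathcal Z$ never vanishes and takes both signs, then it takes both signs at a single $t$.*

*Proof.* The set $\mathcal Z$ is compact. The projections of $\{\chi\ge0\}$ and $\{\chi\le0\}$ are thus nonempty closed sets that cover the interval, so they intersect. ∎

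**Lemma A.3.** *For three rows and any number $c\ge2$ of columns, there are $G$ and $N_1=I,N_2,\dots,N_c$ as in Lemma A.1 for which the set of minimizers is the disjoint union of two nonempty compact sets.*

*If $c=2$ and $\xi>0$ is given, they can be chosen so that the last $2\times2$ diagonal block of $Q=2(I+g_2g_2^{\mathsf T})^{-1}$ is entrywise within $\xi$ of $\operatorname{diag}(0,1)$ on one set and of $\operatorname{diag}(2,0)$ on the other.*

*Proof.* For $b>1$ and $|t|\le1$, let $b_1=b^{2+t}$, $b_2=b^{2-t}$, $y_k=k-1$, and
$$
T_\tau=\begin{pmatrix}-\tau&0&0\\b_1&0&0\\0&b_2&\tau\end{pmatrix},\qquad N_k=I-b_2y_ke_3e_2^{\mathsf T}.
$$
For $\tau>0$, let $G$ be the unit lower triangular matrix with $G^{-1}\operatorname{diag}(-\tau,0,\tau)G=T_\tau$. By polynomial interpolation,
$$
g_k=d_k(I+\alpha_kT_\tau+\beta_kT_\tau^2)N_k\tag{7}
$$
for unique $d_k>0$, $\alpha_k$, and $\beta_k$, with $(d_1,\alpha_1,\beta_1)=(1,0,0)$. Formula (7) also defines $\Psi$ at $\tau=0$, for arbitrary such coefficients. That case is treated first.

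Put $\pi_k=d_k^2/\sum_ld_l^2$, and take means and variances over $k$ with respect to $\pi$. At $\tau=0$, the rows of $g_k/d_k$ are $(1,0,0)$, $(u_k,1,0)$, and $(z_k,v_k,1)$, where
$$
u=b_1\alpha,\qquad v=b_2(\alpha-y),\qquad z=b_1b_2\beta.
$$
Gram–Schmidt shows that the successive Schur complements of $K=\sum_k\pi_kg_kg_k^{\mathsf T}/d_k^2$ are
$$
1,\qquad1+\operatorname{var}u,\qquad1+\min_{\lambda,\mu}\mathbb E\{(v-\lambda)^2+(z-\lambda u-\mu)^2\}.
$$
The third is at least $1+\operatorname{var}v$. Equality is attained by $z=(\mathbb Ev)u$, and it forces $\lambda=\mathbb Ev$. Therefore
$$
\min_\beta\Psi=\log(1+b_1^2\operatorname{var}\alpha)+\log\{1+b_2^2\operatorname{var}(\alpha-y)\}-\frac3c\sum_k\log(c\pi_k).\tag{8}
$$

Let $\chi=\operatorname{var}\alpha-\operatorname{var}(\alpha-y)$, and let $\pi_*$ be the second largest $\pi_k$. Since $\operatorname{var}y\ge\pi_*/c$, the larger of the two variances in (8) is at least $\pi_*/(4c)$. The last term of (8) is at least $-\frac32\log\pi_*-3\log c$. Thus, with $C$ depending only on $c$,
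$$
\Psi\ge\begin{cases}2\log b_1-C,&\chi\ge0,\\2\log b_2-C,&\chi\le0,\\6\log b-C,&\chi=0.\end{cases}
$$
The third bound uses $\log(1+x)\ge\frac34\log x$ in both variance terms. Taking uniform $\pi$ and $\alpha=0$ or $\alpha=y$ gives $\min\Psi\le2\log\min(b_1,b_2)+C$. For large $b$, it follows that all minimizers have $\chi\ne0$, with $\chi>0$ at $t=-1$ and $\chi<0$ at $t=1$.

Now let $c=2$, and write $\nu=\pi_1\pi_2\le1/4$. A minimizer with $\chi>0$ has $\alpha_2>1/2$. Comparing (8) with its value at $\alpha_2=1$ and $\nu=1/4$ gives
$$
2\log\alpha_2+\log(1+\nu v_2^2)-\tfrac12\log(4\nu)\le\log(1+4/b^2).
$$
The second and third terms are nonnegative and hence bounded, so $v_2$ is bounded. As $b\to\infty$, uniformly in $t$, this gives $\alpha_2\to1$. The inequality then gives $\nu\to1/4$ and $v_2\to0$, while $u_2\to\infty$. Symmetrically, $\chi<0$ gives $\nu\to1/4$, $u_2\to0$, and $|v_2|\to\infty$. By the Gram–Schmidt calculation, the last $2\times2$ block of $Q=2\pi_1K^{-1}$ is
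$$
\frac{2\pi_1}{1+\nu u_2^2}\begin{pmatrix}1&0\\0&0\end{pmatrix}+\frac{2\pi_1}{1+\nu v_2^2}\begin{pmatrix}\pi_2^2v_2^2&-\pi_2v_2\\-\pi_2v_2&1\end{pmatrix}.
$$
This tends to $\operatorname{diag}(0,1)$ in the first case and to $\operatorname{diag}(2,0)$ in the second.

Finally, fix a large $b$. By Lemma A.1(iii)–(iv), a bound on $\Psi$ bounds $g_kN_k^{-1}$ and its inverse. This triangular matrix has entries $d_k$, $d_kb_1b_2\beta_k$, and $d_kb_1(\alpha_k-\tau\beta_k)$ in positions $(2,2)$, $(3,1)$, and $(2,1)$. The coefficients thus stay in a compact set, with $d_k$ bounded away from zero, uniformly in $|t|\le1$ and $0\le\tau\le1$.

Any fixed coefficients are feasible for small $\tau$, and $\Psi$ is jointly continuous. Limit points of minimizers as $\tau\to0$, with $t$ allowed to vary, are therefore minimizers at $\tau=0$. Hence the sign conditions on $\chi$ and the approximations to $Q$ persist for some $\tau>0$. Lemma A.2 supplies a $t$ at which both signs occur. ∎

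*Part (ii) of the theorem.* Let each $S_k$ be the direct sum of $\lfloor r/3\rfloor$ copies of the $k$th matrix from Lemma A.3 and an identity block for any remaining rows. The minimizers then form $2^{\lfloor r/3\rfloor}$ disjoint nonempty compact sets. Choose disjoint compact neighborhoods of these sets. On their boundaries $\Delta>\Delta^*$, so each still contains a local minimizer after any sufficiently small change in $S$.

The function $S\mapsto\min_{\mathcal M}\{\operatorname{tr}(\Sigma^{-1}S)+\log|\Sigma|\}$ is concave and hence differentiable almost everywhere. The inverse of every minimizer is a supergradient, so the minimizer is unique almost everywhere.

*Part (i) of the theorem.* Taking $\Sigma_0$ to be a large multiple of $I$ shows that $\rho(S)<1$ for every positive definite $S$. Part (ii) therefore covers $r\le10^4$.

For $r>10^4$, let $M=\lfloor(r-1)/3\rfloor-1$, so that $M\ge\max(3332,r/4)$. Put $m=M+1$ and $\epsilon=10/\sqrt M<1/4$. For $t\in[40,200]$, take
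$$
y=(0,\epsilon,\dots,\epsilon),\qquad V=\{\beta(e^{t/2},\epsilon,\dots,\epsilon):\beta\in\mathbb R\}.
$$
As a function of $\beta$,
$$
f(\beta)=\log(1+e^t\beta^2)+M\log\{1+100(1-\beta)^2/M\}.
$$
Apply Proposition 2.4 with $L=300$ and one $\tau$ for all $t$. Since $f(0)\le100$ and $f(1)\le t+1$, the coefficient $\hat\beta$ of $h(\Sigma)$ at any minimizer satisfies
$$
f(\hat\beta)\le1.5\min(100,t)+4.5 .
$$

For $\beta\ge0.1$, the first term of $f$ exceeds $t-5$. For $\beta\le0.1$, the second is at least $81-81^2/(2M)>80$. In particular $f(0.1)>t+75$, so $\hat\beta\ne0.1$ for every $t$. The same bounds give $\hat\beta>0.1$ at $t=40$ and $\hat\beta<0.1$ at $t=200$. By Lemma A.2 with $\chi=\hat\beta-0.1$, the set of minimizers is disconnected for some $t$.

Append an identity block to each $S_k$ if $3m+1<r$. By (2), $\rho(S)\le3\epsilon\le60/\sqrt r$. ∎

### Proof of Theorem 2.3

*Part (i).* The following result is from Bellare et al. (1993), in the form used by Arora et al. (1997). For every constant $\gamma'>1$, given $B\in\{0,1\}^{u\times v}$ and an integer $1\le k\le v$, it is NP-hard to distinguish between two cases:

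- (a) Some set of at most $k$ columns sums to $\mathbf 1$.
- (b) Every set of columns whose sum is entrywise positive has at least $\gamma'k$ members.

The first step is the familiar passage from set cover to sparse regression; see Arora et al. (1997) and, for related results on concave penalties, Chen et al. (2017). Fix an integer $\gamma'>6\gamma^2+3$. Put $\ell=\log(1+16v^4)$ and $L=\gamma'k\ell/2$, and choose an integer $M\in[8L,8L+2]$. For an integer $j$ specified below, let
$$
V=\{(4v^2\beta,B\beta/j,\dots,B\beta/j):\beta\in\mathbb R^v\},\qquad y=(0,\mathbf 1/j,\dots,\mathbf 1/j),
$$
with $Mj^2$ copies of the repeated block. Then
$$
f(\beta)=\sum_{l=1}^v\log(1+16v^4\beta_l^2)+Mj^2\sum_{i=1}^u\log\big[1+\{1-(B\beta)_i\}^2/j^2\big].
$$

In case (a), $\min f\le k\ell$. In case (b), $f\ge L$ everywhere. Indeed, if some $(B\beta)_i<1/2$, then the second term is at least $M/8\ge L$. Otherwise the columns with $\beta_l\ge1/(2v)$ have an entrywise positive sum. There are then at least $\gamma'k$ of them, and each contributes at least $\log(1+4v^2)\ge\ell/2$.

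For the matrix (1), Proposition 2.4 gives $\Delta^*/c\le2k\ell$ in case (a). In case (b) it gives
$$
\Delta^*/c\ge2L/3-1\ge(\gamma'/3-1)k\ell .
$$
The ratio of these bounds exceeds $\gamma^2$, so an approximation within a factor $\gamma$ separates the cases.

It remains to check distance and size. With $P=3v+3uM+1$, the number of rows satisfies $j^2\le r\le Pj^2$. Choose $j\ge c$, of polynomial size, with $j^{2\eta}\ge6\sqrt P$. Then (2) is at most
$$
6/j\le6\sqrt{P/r}\le r^{-1/2+\eta}.
$$
The projection $\Pi$ is rational and computable in polynomial time. The number $\tau$ can be a power of $1/2$ with polynomially bounded exponent. Thus $S$ and $\Sigma_0$ are computable in polynomial time.

*Part (ii).* There is a constant $\xi_0>0$ for which it is NP-hard to estimate, with additive error $\xi_0m$, the maximum cut $\mu$ of an $m$-vertex graph with degrees at most three (Berman and Karpinski, 1999). Let such a graph have edge set $\mathcal E$ and adjacency matrix $\mathsf A$. Take $G$ and $N_2$ from Lemma A.3 with $c=2$ and a small $\xi$, and let $\phi$ be the minimum of $\Phi(g_2)$ there.

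Put $B=e_2e_3^{\mathsf T}+e_3e_2^{\mathsf T}$ and $X=\mathsf A\otimes B$, so that $\|X\|\le3$. For $0<\delta<1/6$, let $r=3m$ and $S=\operatorname{diag}(S_1,S_2)$, where
$$
S_1=(I_m\otimes G)(I+\delta X)(I_m\otimes G)^{\mathsf T},\qquad S_2=I_m\otimes GN_2N_2^{\mathsf T}G^{\mathsf T}.
$$
The condition number of $S$ is bounded independently of the graph.

Split $W_2$ into $3\times3$ blocks $W_{(u)}$, one for each vertex. Put
$$
g_{(u)}=G^{-1}W_{(u)}GN_2,\qquad Q_u=2(I+g_{(u)}g_{(u)}^{\mathsf T})^{-1},\qquad Q=\operatorname{diag}(Q_1,\dots,Q_m).
$$
Then $0\prec Q\preceq2I$ and $\operatorname{tr}(QX)=\operatorname{tr}X=0$. Expanding the log-determinants gives, uniformly in $W_2$ and with absolute implied constants,
$$
\begin{aligned}
\Psi&=\sum_u\Phi(g_{(u)})+\log|I+\delta Q^{1/2}XQ^{1/2}/2|-\tfrac12\log|I+\delta X|\\
&=\sum_u\Phi(g_{(u)})+\delta^2|\mathcal E|-\frac{\delta^2}4\sum_{\{u,v\}\in\mathcal E}\operatorname{tr}(Q_uBQ_vB)+O(\delta^3m).
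\end{aligned}
$$

Call a vertex regular if the last $2\times2$ block of $Q_u$ is entrywise strictly within $2\xi$ of one of the two matrices in Lemma A.3. That matrix is its type. For regular $u$ and $v$, the trace above is $2+O(\xi)$ if their types differ and $O(\xi)$ otherwise. For arbitrary vertices it lies in $[0,8]$.

By compactness of sublevel sets, there is a $\zeta>0$ such that $\Phi(g_{(u)})\ge\phi+\zeta$ at every irregular vertex. The edges at such a vertex lower $\Psi$ by at most $6\delta^2$. If $6\delta^2\le\zeta$, irregular vertices therefore bring no net gain. Conversely, every assignment of types can be realized with $\Phi(g_{(u)})=\phi$ for all $u$. Hence
$$
\Delta^*/2=m\phi+\delta^2|\mathcal E|-\delta^2\mu/2+O\{(\xi+\delta)\delta^2m\}.
$$
Fix $\xi$, and then a rational $\delta$, so that the error is below $\xi_0\delta^2m/10$. For small enough $\delta_0$, an estimate of $\Delta^*$ within $\delta_0r$ determines $\mu$ within $\xi_0m$. The constant $\phi$ does not depend on the graph and is needed only to fixed precision.

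To make the input rational, replace $G$ and $GN_2$ by fixed rational approximations. For any prescribed $\omega>0$, this can be done so that the new matrix lies between $e^{-\omega}S$ and $e^\omega S$ for all graphs. Both $\log|S|$ and $\min_{\mathcal M}\{\operatorname{tr}(\Sigma^{-1}S)+\log|\Sigma|\}$ are increasing in $S$, and both increase by $rc\,\omega$ when $S$ is multiplied by $e^\omega$. Thus $\Delta^*$ changes by at most $4r\omega$, which is absorbed in the error for small $\omega$. Multiplying by a rational constant, which leaves $\Delta^*$ unchanged, gives $I\preceq S\preceq\kappa I$. ∎
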